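# Small-Step Limits of Definable Systems of Variational Inequalities in Finite-Dimensional Spaces with a Polynomial Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solutions of a cyclic system of variational inequalities may oscillate as the step sizes tend to zero. We rule this out for tame data. Let the space be finite dimensional with a polynomial norm, such as the Euclidean norm. Let the constraint set, a sunny nonexpansive retract, and the inverse-strongly accretive operators be definable in an o-minimal structure, for instance semialgebraic. If the system has solutions in a fixed bounded set for all small steps, then the solution computed from a given starting point converges, as the steps shrink proportionally, to a solution of the variational inequality for the weighted sum of the operators. Under these hypotheses, De Pierro's limit-cycle conjecture thus holds without any projection or gradient structure. The proof rests on a general theorem: for a definable family of nonexpansive self-mappings of a compact set in such a space, the closed semigroups of iterates converge. The analogous assertion for diminishing steps fails for polynomial operators in $\mathbb R^3$.

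## 1. Introduction

In what follows, $E$ is a smooth real Banach space with normalized duality mapping $j$. The set $C\subset E$ is nonempty, closed and convex, and $\Pi_C$ is a sunny nonexpansive retraction of $E$ onto $C$.

Let $A_1,\dots,A_N:C\to E$ be inverse-strongly accretive, and let $\lambda_1,\dots,\lambda_N,\varepsilon>0$. We study the system of Zhu, Chang, and Liu [1] with step sizes $\varepsilon\lambda_i$: find $(x_1,\dots,x_N)\in C^N$ such that
$$
\langle \varepsilon\lambda_iA_ix_{i+1}+x_i-x_{i+1},\,j(y-x_i)\rangle\ge0,\qquad \forall y\in C,\quad i=1,\dots,N, \tag{1.1}
$$
where $x_{N+1}=x_1$. Its solutions correspond to the fixed points of
$$
Q_\varepsilon=\Pi_C(I-\varepsilon\lambda_1A_1)\cdots\Pi_C(I-\varepsilon\lambda_NA_N). \tag{1.2}
$$
We write $\Omega_\varepsilon$ for the set of these fixed points. The formal limit of (1.1) as $\varepsilon\to0^+$ is the problem of finding $\bar x\in C$ with
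$$
\langle A\bar x,\,j(y-\bar x)\rangle\ge0,\qquad\forall y\in C,\qquad\text{where } A=\sum_{i=1}^N\lambda_iA_i. \tag{1.3}
$$

Two groups of special cases have been studied.

(I) For $N=1$, problems (1.1) and (1.3) coincide and were treated by Aoyama et al. [2]. For $N=2$ in a Hilbert space, (1.1) is the system of Ceng et al. [3]. Already in this case the solutions depend on the step sizes and need not solve (1.3).

(II) Let $E$ be a Hilbert space, $\lambda_i=1$, and $A_i=I-T_i$ with $T_i:C\to C$ nonexpansive. Then, for $\varepsilon\le1$,
$$
Q_\varepsilon=\bigl((1-\varepsilon)I+\varepsilon T_1\bigr)\cdots\bigl((1-\varepsilon)I+\varepsilon T_N\bigr). \tag{1.4}
$$
When the $T_i$ are metric projections, (1.3) is a least squares problem. De Pierro [4] conjectured that, if this problem is solvable, then
$$
\lim_{\varepsilon\to0^+}\ \lim_{n\to\infty}Q_\varepsilon^nx \tag{1.5}
$$
exists and solves it. He made the same conjecture for the iteration with diminishing steps.

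The limit (1.5) exists for affine subspaces of $\mathbb R^d$ [5] and for translates of regular subspaces of a Hilbert space [6]. Baillon, Combettes, and Cominetti [7] extended the question to arbitrary nonexpansive $T_i$. Their sufficient conditions include uniqueness of the solution of (1.3), and the stability condition
$$
\operatorname{dist}(z,\Omega_\varepsilon)\to0\quad\text{for every solution $z$ of (1.3)}, \tag{1.6}
$$
under which (1.5) is compared with the limit of the flow $\dot u=-Au$. Some hypothesis is needed: Cominetti, Roshchina, and Williamson [8] found three compact convex sets in $\mathbb R^3$ for which (1.5) does not exist. One of their sets has infinitely many facets.

It is therefore natural to ask whether (1.5) exists for tame data, for the whole class of operators in [1]. The obstacle is rotation. Even for polynomial operators, the iterates may wind around many times, so that the lengths of their orbits tend to infinity as $\varepsilon\to0^+$ (Example 3.7). Their phases are not tame functions of $\varepsilon$, and one has to show that these phases leave no trace in the limit.

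We prove that (1.5) exists and solves (1.3) when $E$ is finite dimensional with a polynomial norm, the data are definable, and $\Omega_\varepsilon$ meets a fixed bounded set for all small $\varepsilon$ (Theorem 3.4). The last condition is necessary. We deduce this from Theorem 3.3, which concerns an arbitrary definable family of nonexpansive self-mappings of a compact set in such a space.

The main new tool is Lemma 2.7. It encloses arbitrarily long pieces of an orbit by polynomial inequalities of bounded degree, and the existence of such an enclosure is a definable condition. Several ingredients come from earlier work. Compact semigroups are a classical tool for the dynamics of one nonexpansive mapping; see [9]. Bolte et al. [10] applied o-minimality to nonexpansive iterations in game theory, and Almagor et al. [11] used definable invariant sets for linear iterations. Our hierarchy of time scales is inspired by that of perturbed Markov chains [12]. We also use Bogolyubov's lemma and the rectifiability of self-contracted curves.

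## 2. Preliminaries

From now on, $E$ is finite dimensional and its norm is *polynomial*: for some even integer $p\ge2$, the function $\nu(x)=\|x\|^p$ is a polynomial. Examples are Euclidean spaces and, for even $p$, all finite-dimensional subspaces of $L_p$ and of the Sobolev spaces $W_m^p$.

Such a norm is strictly convex, since a polynomial that is constant on a segment is constant on a line. The Hessian of $\|\cdot\|^2$ is bounded on $E\setminus\{0\}$ by homogeneity. Hence $j$ is Lipschitz, and there is $K>0$ with
$$
\|x+y\|^2\le\|x\|^2+2\langle y,j(x)\rangle+2K^2\|y\|^2. \tag{2.1}
$$
Thus $E$ is uniformly convex and 2-uniformly smooth, as required in [1].

The mapping $A_i$ is *$\gamma_i$-inverse-strongly accretive*, where $\gamma_i>0$, if
$$
\langle A_iu-A_iv,j(u-v)\rangle\ge\gamma_i\|A_iu-A_iv\|^2,\qquad\forall u,v\in C.
$$
In particular, $A_i$ is Lipschitz.

**Lemma 2.1** (see [1, Lemmas 2.2, 2.9, and 2.10]).

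(a) *$\Pi_Cu$ is the unique $v\in C$ with $\langle u-v,j(y-v)\rangle\le0$ for all $y\in C$. Consequently,*
$$\|\Pi_Cu-\Pi_Cv\|^2\le\langle u-v,j(\Pi_Cu-\Pi_Cv)\rangle .$$

(b) *A tuple solves (1.1) if and only if $x_i=\Pi_C(I-\varepsilon\lambda_iA_i)x_{i+1}$ for all $i$.*

(c) *For $\lambda>0$ and $u,v\in C$,*
$$\|(I-\lambda A_i)u-(I-\lambda A_i)v\|^2\le\|u-v\|^2-2\lambda(\gamma_i-K^2\lambda)\|A_iu-A_iv\|^2.$$

We fix an *o-minimal structure* on the real field. This is a family of subsets of the spaces $\mathbb R^n$, called *definable*, which contains the semialgebraic sets and is closed under Boolean operations, products and coordinate projections, and in which every subset of $\mathbb R$ is a finite union of points and intervals. A mapping is definable if its graph is. The semialgebraic sets form one such structure, and there are larger ones containing the exponential function.

**Lemma 2.2** (see [13]).

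(a) *A set described by a first-order formula in definable sets, with quantifiers over real variables, is definable.*

(b) *A definable subset of $(0,1)$ that accumulates at $0$ contains an interval $(0,\varepsilon_0)$. A definable real function on such an interval has a limit in $[-\infty,\infty]$ at $0$.*

(c) *A definable family of nonempty sets has a definable selection.*

By Lemmas 2.1(a) and 2.2(a), $\Pi_C$ is definable whenever $C$ is.

**Lemma 2.3** (Bogolyubov; see [14, Chapter 4]). *Let $X\subset\mathbb Z/L\mathbb Z$ have at least $\alpha L$ elements, where $\alpha>0$. There are at most $\alpha^{-2}$ complex $L$th roots of unity $\omega_l$ such that every $s$ with $\operatorname{Re}\omega_l^s\ge0$ for all $l$ belongs to $X+X-X-X$.*

**Lemma 2.4** (see [15]). *Every finite-dimensional normed space has a constant $\Lambda$ with the following property. If $\|a_l-a_m\|\le\|a_i-a_m\|$ whenever $0\le i\le l\le m\le k$, then*
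$$\sum_{i<k}\|a_{i+1}-a_i\|\le\Lambda\operatorname{diam}\{a_0,\dots,a_k\}.$$

For a nonempty compact set $D\subset E$, let $\mathcal N(D)$ be the set of nonexpansive mappings $D\to D$ with the uniform metric. It is compact, and composition is continuous. The following fact is classical.

**Lemma 2.5.** *Let $\Sigma\subset\mathcal N(D)$ be a commutative semigroup containing $I$. Its closure $\overline\Sigma$ contains exactly one idempotent $e=e(\Sigma)$ such that $e\in f\overline\Sigma$ for all $f\in\overline\Sigma$. The range of $e$ is*
$$M(\Sigma)=\bigcap_{f\in\Sigma}f(D),$$
*and every $f\in\overline\Sigma$ maps $M(\Sigma)$ onto itself.*

*Proof.* The compact ideals $f\overline\Sigma$ have the finite intersection property. Their intersection is a nonempty compact semigroup, so it contains an idempotent $e$ [16]. If $\tilde e$ is another such idempotent, then $e=\tilde ee=e\tilde e=\tilde e$.

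Writing $e=fh$ gives $e(D)\subset f(D)$. Conversely, $M(\Sigma)\subset e(D)$ because $e$ is a uniform limit of members of $\Sigma$. Finally, $f$ and $h$ commute with $e$, so they preserve $e(D)$ and are mutually inverse there. $\square$

If $\Sigma=\{T^n:n\ge0\}$ and the iterates converge, then $e(\Sigma)=\lim_nT^n$.

Let $\mathbb T$ be the unit circle in $\mathbb C$. Products in $\mathbb T^c$ are taken coordinatewise, and $\mathbf 1=(1,\dots,1)$.

**Definition 2.6.** Let $T\in\mathcal N(D)$, $x\in D$, $\tau\ge1$, and $c\in\mathbb N$. A *$c$-certificate* for $(T,x,\tau)$ consists of a point $\omega\in\mathbb T^c$ and a real polynomial $V$ of degree at most $c$ on the real vector space $\mathbb R\times\mathbb C^c\times E$ such that
$$
V(0,\mathbf 1,x)<0,\qquad V(t+1,\omega\theta,Ty)\le V(t,\theta,y) \tag{2.2}
$$
for all $t\in[0,\tau]$, $\theta\in\mathbb T^c$, and $y\in D$. Its *enclosure* is
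$$
W=\{(t/\tau,y):\ t\in[0,\tau],\ y\in D,\ V(t,\theta,y)<0\text{ for some }\theta\in\mathbb T^c\}.
$$

By induction, $V(n,\omega^n,T^nx)<0$ for $0\le n\le\tau$. Every certificate therefore satisfies
$$
(n/\tau,T^nx)\in W,\qquad 0\le n\le\tau. \tag{2.3}
$$
The next lemma produces thin enclosures with $c$ independent of $T$ and $\tau$. It needs no definability.

**Lemma 2.7.** *Let $D\subset E$ be nonempty and compact, and let $\delta,\kappa\in(0,1]$. There is $c\in\mathbb N$, depending only on $E,D,\delta,\kappa$, with the following property. Suppose that $T\in\mathcal N(D)$, $x\in D$, $\tau\ge c$, and*
$$\operatorname{dist}(x,T^m(D))\le\delta\quad\text{for some integer }m\ge\kappa\tau.$$
*Then $(T,x,\tau)$ has a $c$-certificate such that, for every $(\xi,y)\in W$, there is an integer $s\in[0,3\tau]$ with*
$$
|\xi-s/\tau|<7\delta,\qquad\|y-T^sx\|<7\delta. \tag{2.4}
$$

*Proof.* All constants chosen below depend only on $E,D,\delta,\kappa$. Put $x_s=T^sx$. Choose $z\in D$ with $\|x-T^mz\|\le\delta$, and put $z_s=T^sz$.

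(I) *We find many return times.* Let $h=\min\{\kappa/2,\delta,1/4\}$, and partition $D$ into $P$ sets of diameter at most $\delta$. There is a set $X$ of at least $h\tau/P$ integers in $[0,h\tau]$ for which the points $z_n$, $n\in X$, lie in one part.

Suppose that $s=n_1+n_2-n_3-n_4\ge0$ with all $n_i\in X$. By nonexpansiveness,
$$
\|z_{n_1+n_2}-z_{n_3+n_4}\|\le\|z_{n_1}-z_{n_3}\|+\|z_{n_2}-z_{n_4}\|\le2\delta .
$$
Since $n_3+n_4\le m$, we get $\|z_{m+s}-z_m\|\le2\delta$, and hence $\|x_s-x\|\le4\delta$.

Apply Lemma 2.3 with $L=\lceil5\tau\rceil$ and $\alpha=h/(6P)$. Adding coordinates equal to $1$ if necessary, we obtain $\omega\in\mathbb T^r$, where $r=\lceil\alpha^{-2}\rceil$. Set
$$
F(\theta)=\prod_{l=1}^r\frac{1+\operatorname{Re}\theta_l}{2}\in[0,1],\qquad\theta\in\mathbb T^r .
$$
Let $s\in[0,3\tau]$ be an integer with $F(\omega^s)\ge1/2$. Then $\operatorname{Re}\omega_l^s\ge0$ for all $l$, so $s$ is congruent modulo $L$ to an element of $X+X-X-X$. The two integers differ by less than $L$, so they are equal. Thus
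$$
0\le s\le3\tau,\quad F(\omega^s)\ge\tfrac12\quad\Longrightarrow\quad s\le2h\tau,\quad\|x_s-x\|\le4\delta. \tag{2.5}
$$

Partition $\mathbb T^r$ into $b\ge4$ parts such that $F(\theta\bar\theta')\ge3/4$ whenever $\theta,\theta'$ lie in the same part. Some part contains $\omega^s$ for at least $3\tau/b$ integers $s\in[0,3\tau]$. Subtracting the least of them gives at least $3\tau/b$ integers $s\in[0,3\tau]$ with $F(\omega^s)\ge3/4$. By (2.5), they are all at most $\tau/2$. If $\tau\ge b$, it follows that
$$
F(\omega^s)\ge\tfrac34\quad\text{for at least $\tau/b$ integers } s\in[\tau/b,\tau/2]. \tag{2.6}
$$

(II) *We construct the polynomial.* Put $U=(\operatorname{diam}D)^p+3^p+7^p$. Choose $k\in\mathbb N$ so large that
$$
2a:=\frac{\delta^p}{2b}\Bigl(\frac34\Bigr)^k-4U2^{-k}>0 .
$$
By the Weierstrass theorem, there is a polynomial $\varphi$ such that $0\le\varphi\le1$ on $[-2,3]$, $\varphi\ge1/2$ on $[1/b,1/2]$, and $\varphi\le a/(2U)$ on $[-2,0]\cup[1,3]$. Define
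$$
u_s(t,y)=\nu(y-x_s)+\Bigl(\frac{s-t}{\tau}\Bigr)^p-(7\delta)^p,
$$
$$
q(t,\theta,y)=\frac1\tau\sum_{s=0}^{\lfloor3\tau\rfloor}\varphi\Bigl(\frac{s-t}\tau\Bigr)F(\bar\theta\omega^s)^k\,u_s(t,y),
\qquad V=q+a\Bigl(1-\frac t\tau\Bigr).
$$
Although the number of summands is unbounded, $V$ has degree at most $\deg\varphi+kr+p$. Take $c$ at least as large as this number and $b$, and add unused coordinates to $\omega$ and $\theta$. Note that $|u_s(t,y)|\le U$ for $0\le s\le 3\tau$, $0\le t\le\tau+1$, and $y\in D$.

(III) *We verify (2.2) and (2.4).* If $F(\omega^s)\ge1/2$, then (2.5) gives
$$u_s(0,x)\le(4^p+2^p-7^p)\delta^p\le-\delta^p.$$
The other indices contribute at most $4U2^{-k}$ to $q(0,\mathbf 1,x)$. Hence (2.6) yields $q(0,\mathbf 1,x)\le-2a$, so $V(0,\mathbf 1,x)<0$.

Let $t\in[0,\tau]$. The term with index $s+1$ in $q(t+1,\omega\theta,Ty)$ has the same nonnegative weight as the term with index $s$ in $q(t,\theta,y)$. Moreover,
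$$u_{s+1}(t+1,Ty)\le u_s(t,y),$$
since $T$ is nonexpansive. Two terms remain unmatched. In them, $\varphi$ is evaluated at $-(t+1)/\tau\in[-2,0]$ and at $(\lfloor3\tau\rfloor-t)/\tau\in[1,3]$. Therefore
$$q(t+1,\omega\theta,Ty)\le q(t,\theta,y)+a/\tau,$$
which proves (2.2).

Finally, if $t\in[0,\tau]$ and $V(t,\theta,y)<0$, then $q(t,\theta,y)<0$. So $u_s(t,y)<0$ for some $s$, and (2.4) follows. $\square$

## 3. Main Results

We first describe the iteration. We then prove the general convergence theorem and apply it to (1.1).

**Algorithm 3.1.** Let $A_i$ be $\gamma_i$-inverse-strongly accretive, and let $0<\varepsilon\lambda_i<\gamma_i/K^2$ for all $i$. Given $x\in C$, compute
$$
x_1^\varepsilon=\lim_{n\to\infty}Q_\varepsilon^nx,\qquad
x_i^\varepsilon=\Pi_C(I-\varepsilon\lambda_iA_i)x_{i+1}^\varepsilon\quad(i=N,\dots,2), \tag{3.1}
$$
where $x_{N+1}^\varepsilon=x_1^\varepsilon$.

**Remark 3.2.** If $\Omega_\varepsilon\ne\emptyset$, then (3.1) is well defined and solves (1.1); compare [17]. Indeed, by Lemma 2.1 and strict convexity, each factor $G$ in (1.2) is nonexpansive and satisfies
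$$\|Gu-Gv\|=\|u-v\|\ \Longrightarrow\ Gu-Gv=u-v.$$
These properties pass to $Q_\varepsilon$. For $z\in\Omega_\varepsilon$, the distances $\|Q_\varepsilon^nx-z\|$ are nonincreasing. A cluster point $y$ of the orbit thus satisfies $\|Q_\varepsilon y-z\|=\|y-z\|$. Hence $y\in\Omega_\varepsilon$, and the orbit converges to $y$.

**Theorem 3.3.** *Let $E$ be finite dimensional with a polynomial norm, and let $D\subset E$ be nonempty, compact and definable. Let $T_\varepsilon:D\to D$, $0<\varepsilon<1$, be nonexpansive mappings such that $(\varepsilon,y)\mapsto T_\varepsilon y$ is definable. Put*
$$\mathcal S_\varepsilon=\overline{\{T_\varepsilon^n:n\ge0\}}\subset\mathcal N(D),\qquad R_\varepsilon=e(\mathcal S_\varepsilon).$$
*Then, as $\varepsilon\to0^+$, the retractions $R_\varepsilon$ converge uniformly and the sets $\mathcal S_\varepsilon$ converge in the Hausdorff metric. In particular, if the iterates of each $T_\varepsilon$ converge, then $\lim_{\varepsilon\to0^+}\lim_{n\to\infty}T_\varepsilon^nx$ exists for every $x\in D$.*

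*Proof.* Let $\mathcal U$ and $\mathcal U'$ be ultrafilters on $(0,1)$ converging to $0$. By compactness, it suffices to show that they give the same limits of $R_\varepsilon$ and of $\mathcal S_\varepsilon$. Objects built from $\mathcal U'$ carry a prime. "For most $\varepsilon$" means "on a set belonging to $\mathcal U$". There are five steps.

(I) *We attach semigroups to the time scales.*

A *time* is an arbitrary function $n:(0,1)\to\{0,1,2,\dots\}$. Put
$$[n]=\lim_{\mathcal U}T_\varepsilon^{n(\varepsilon)}\in\mathcal N(D),$$
so that $[n+m]=[n][m]$. A *scale* is a definable function $\tau\ge1$, defined for all small $\varepsilon$. Consider the commutative semigroups
$$
\Sigma_{\tau^-}=\{[n]:\lim_{\mathcal U}n/\tau=0\},\qquad
\Sigma_{\tau^+}=\{[n]:\lim_{\mathcal U}n/\tau<\infty\},\qquad
\Sigma_\infty=\{[n]:n\text{ is a time}\}.
$$

We call the symbols $\tau^-,\tau^+,\infty$ *levels*, and we agree that $\infty^-=\infty$. The ratio of two scales has a limit in $[0,\infty]$ by Lemma 2.2. We identify $\sigma^\pm$ with $\tau^\pm$ if this limit is positive and finite. We put $\tau^-<\tau^+<\infty$, and $\sigma^+<\tau^-$ if $\sigma/\tau\to0$. This generates a total order, independent of the ultrafilter, with least element $1^-$.

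For a level $\alpha$, write $e_\alpha=e(\Sigma_\alpha)$ and $M_\alpha=M(\Sigma_\alpha)$. The semigroups increase with the level, so Lemma 2.5 gives
$$
e_{1^-}=I,\qquad e_\alpha e_\beta=e_\beta e_\alpha=e_\beta,\qquad M_\beta\subset M_\alpha\qquad(\alpha\le\beta). \tag{3.2}
$$

A mapping $f$ belongs to $\Sigma_\infty$ exactly when $\lim_{\mathcal U}\operatorname{dist}(f,\mathcal S_\varepsilon)=0$. Thus $\Sigma_\infty=\lim_{\mathcal U}\mathcal S_\varepsilon$, and this set is closed. For any time $n$, we can write $R_\varepsilon=T_\varepsilon^{n(\varepsilon)}h_\varepsilon$ with $h_\varepsilon\in\mathcal S_\varepsilon$. Passing to the limit and using the uniqueness in Lemma 2.5, we get $e_\infty=\lim_{\mathcal U}R_\varepsilon$. We must therefore prove
$$e_\infty=e'_\infty,\qquad\Sigma_\infty=\Sigma'_\infty .$$

Below, mappings also act coordinatewise on $D^k\subset E^k$. The norm $(\sum_l\|y^l\|^p)^{1/p}$ on $E^k$ is polynomial, so Lemma 2.7 applies there.

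(II) *For every scale $\tau$ and either choice of sign,*
$$
\text{each } f'\in\Sigma'_{\tau^\pm}\text{ agrees on }M_{\tau^-}\text{ with some }f\in\overline{\Sigma_{\tau^\pm}}. \tag{3.3}
$$

By Lemma 2.2 and equicontinuity, $T_\varepsilon$ converges uniformly to a mapping $T_0$. If $\tau$ is bounded, the semigroups in question are $\{I\}$ and $\{T_0^n:n\ge0\}$ for both ultrafilters. So assume that $\tau\to\infty$.

Write $f'=[n']'$ and $\xi_0=\lim_{\mathcal U'}n'/\tau$, where $\xi_0=0$ in the case of the minus sign. Multiplying $\tau$ by a constant, we may assume that $\xi_0<1$. Fix $\mathbf x\in(M_{\tau^-})^k$. We claim that
$$
\lim_{\mathcal U}\ \min_{s\ge0}\ \max\bigl\{|s/\tau(\varepsilon)-\xi_0|,\ \|T_\varepsilon^s\mathbf x-f'\mathbf x\|\bigr\}=0. \tag{3.4}
$$

Suppose that this limit exceeds $8\delta$ for some $\delta\in(0,1)$. Let $m(\varepsilon)$ be the largest integer $m\in[0,\tau(\varepsilon)]$ with $\operatorname{dist}(\mathbf x,T_\varepsilon^m(D^k))\le\delta$. If $\lim_{\mathcal U}m/\tau=0$, then $[m+1]\in\Sigma_{\tau^-}$, and so $\mathbf x\in[m+1](D^k)$. This contradicts the maximality of $m(\varepsilon)$ for most $\varepsilon$. Hence there is $\kappa\in(0,1]$ such that $m\ge\kappa\tau$ for most $\varepsilon$.

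Lemma 2.7 now gives a fixed $c$ such that, for most $\varepsilon$, the triple $(T_\varepsilon,\mathbf x,\tau(\varepsilon))$ has a $c$-certificate whose enclosure misses
$$B=\{(\xi,\mathbf y):|\xi-\xi_0|\le\delta,\ \|\mathbf y-f'\mathbf x\|\le\delta\}.$$
A $c$-certificate is specified by a fixed finite number of real parameters. By Lemma 2.2(a), the set of $\varepsilon$ admitting such a certificate is definable. It accumulates at $0$, so it contains all small $\varepsilon$. By (2.3),
$$(n/\tau(\varepsilon),T_\varepsilon^n\mathbf x)\notin B\quad\text{for all small $\varepsilon$ and all }n\le\tau(\varepsilon).$$
Taking $n=n'(\varepsilon)$ and passing to the limit along $\mathcal U'$ gives a contradiction. This proves (3.4).

The minimizers in (3.4) define a time $n$ with $\lim_{\mathcal U}n/\tau=\xi_0$ and $[n]\mathbf x=f'\mathbf x$. Since $\mathbf x$ was an arbitrary finite tuple, compactness yields (3.3).

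By (3.3) and Lemma 2.5, every member of $\Sigma'_{\tau^-}$ maps $M_{\tau^-}$ onto itself. Thus $M_{\tau^-}\subset M'_{\tau^-}$, and equality follows by symmetry. By commutativity, this common set is invariant under $\Sigma_\infty$ and $\Sigma'_\infty$. By (3.3) and symmetry, the closures of $\Sigma_{\tau^+}$ and $\Sigma'_{\tau^+}$ have the same restrictions to it. Apply the uniqueness in Lemma 2.5 to these restrictions, and note that $M_{\tau^+}=e_{\tau^+}(M_{\tau^-})$. We obtain
$$
M_{\tau^\pm}=M'_{\tau^\pm},\qquad e_{\tau^+}=e'_{\tau^+}\ \text{ on }M_{\tau^-}. \tag{3.5}
$$

(III) *Nothing new happens between the definable scales.*

Call a nonempty set $\mathcal I$ of scales a *cut* if it contains every scale $\rho$ such that $\rho=O(\sigma)$ for some $\sigma\in\mathcal I$. Put
$$\Sigma_{\mathcal I}=\bigcup_{\sigma\in\mathcal I}\Sigma_{\sigma^+},\qquad M_{\mathcal I}=M(\Sigma_{\mathcal I})=\bigcap_{\sigma\in\mathcal I}M_{\sigma^+}.$$
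For $\eta\in(0,1)$, let $\mathcal G_\eta$ be the closed set of those $f\in\mathcal N(D)$ for which some $g\in\overline{\Sigma_{\mathcal I}}$ satisfies $\sup_{M_{\mathcal I}}\|f-g\|\le\eta$. We claim that there is $\tau$, either a scale outside $\mathcal I$ or identically $\infty$, such that
$$
T_\varepsilon^n\in\mathcal G_\eta\quad\text{for all small $\varepsilon$ and all }n<\tau(\varepsilon). \tag{3.6}
$$

Put $\delta=\eta/11$. Let $\mathbf x\in D^k$ list a finite $\delta$-net of $M_{\mathcal I}$, chosen inside that set. Let $Z\subset\overline{\Sigma_{\mathcal I}}\,\mathbf x$ be a finite $\delta$-net of $\overline{\Sigma_{\mathcal I}}\,\mathbf x$, and let $Y$ be the closed $9\delta$-neighborhood of $Z$. Then $Y$ is definable and contains $\mathbf x$. Moreover, every $f\in\mathcal N(D)$ with $f\mathbf x\in Y$ belongs to $\mathcal G_\eta$.

Take $c$ from Lemma 2.7 for $D^k$, $\delta$, and $\kappa=1$. Let $\tau(\varepsilon)\in[1,\infty]$ be the supremum of the numbers $t\ge1$ for which $(T_\varepsilon,\mathbf x,t)$ has a $c$-certificate with enclosure in $[0,1]\times Y$. If there is no such number, put $\tau(\varepsilon)=1$. This function is definable, so near $0$ it is a scale or identically $\infty$. Property (3.6) follows from (2.3).

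To see that $\tau\notin\mathcal I$, let $\sigma\in\mathcal I$ with $\sigma\ge c$. For most $\varepsilon$,
$$
\operatorname{dist}\bigl(\mathbf x,T_\varepsilon^{\lceil\sigma\rceil}(D^k)\bigr)\le\delta,
\qquad
\max_{0\le s\le3\sigma}\operatorname{dist}\bigl(T_\varepsilon^s\mathbf x,\overline{\Sigma_{\mathcal I}}\,\mathbf x\bigr)\le\delta .
$$
The first inequality holds because $\mathbf x\in(M_{\sigma^+})^k$. The second holds because the maximizing indices define a member of $\Sigma_{\sigma^+}$. Lemma 2.7 therefore gives $\tau\ge\sigma$ for most $\varepsilon$. If $\tau$ belonged to $\mathcal I$, we could take $\sigma=2c\tau$, which is absurd. The claim is proved.

By (3.6), $e_{\tau^-}\in\mathcal G_\eta$. Since each $g\in\overline{\Sigma_{\mathcal I}}$ maps $M_{\mathcal I}$ onto itself, it follows that
$$
\operatorname{dist}(y,M_{\tau^-})\le\eta,\qquad\forall y\in M_{\mathcal I}. \tag{3.7}
$$
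If $\mathcal I$ consists of all scales, then $\tau=\infty$. Letting $\eta\to0$ gives $M_\infty=\bigcap_\sigma M_{\sigma^+}$, and the same holds for $\mathcal U'$. Together with (3.5), this shows that
$$
M_\alpha=M'_\alpha\quad\text{for every level }\alpha. \tag{3.8}
$$

(IV) *We have $e_\alpha=e'_\alpha$ for every level $\alpha$.*

Fix $\eta\in(0,1)$. Call a pair of levels $\alpha<\beta$ a *jump* if it has the form $(\tau^-,\tau^+)$. Call it *short* if every point of $M_\alpha$ is within $2\eta$ of $M_\beta$. A level is *reachable* if it can be joined to $1^-$ by a finite increasing chain of jumps and short pairs.

We show that $\infty$ is reachable. Let $\mathcal I$ consist of the scales that are $O(\sigma)$ for some $\sigma$ with $\sigma^+$ reachable. This is a cut, since $1^+$ is reachable. The compact sets $M_{\sigma^+}$ are nested, so some reachable $\sigma^+$ has $M_{\sigma^+}$ within $\eta$ of $M_{\mathcal I}$. With $\tau$ as in (III), the pair $(\sigma^+,\tau^-)$ is short by (3.7). If $\tau$ were a scale, then $\tau^+$ would be reachable, contrary to $\tau\notin\mathcal I$. Hence $\tau=\infty$.

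We thus have a chain $1^-=\alpha_0<\dots<\alpha_k=\infty$ of jumps and short pairs. Any prescribed level can be included in it, because no level lies strictly inside a jump, and subdividing a short pair gives short pairs.

Fix $x\in D$, and put $a_i=e_{\alpha_i}x$ and $a_i'=e'_{\alpha_i}x$. For $i\le l\le m$, (3.2) gives
$$\|a_l-a_m\|=\|e_{\alpha_l}a_i-e_{\alpha_l}a_m\|\le\|a_i-a_m\|.$$
By Lemma 2.4,
$$
\sum_{i<k}\|a_{i+1}-a_i\|\le\Lambda\operatorname{diam}D. \tag{3.9}
$$

If $(\alpha_i,\alpha_{i+1})$ is a jump, then by (3.5) the same nonexpansive mapping sends $a_i$ to $a_{i+1}$ and $a_i'$ to $a'_{i+1}$. Hence
$$
\nu(a_{i+1}-a'_{i+1})\le\nu(a_i-a'_i). \tag{3.10}
$$

Suppose instead that the pair is short. Write $a,a',b,b'$ for $a_i,a_i',a_{i+1},a'_{i+1}$. By (3.8), both retractions at level $\alpha_{i+1}$ fix $b$ and $b'$. Therefore
$$\nu(b-b')\le\nu(a-b'),\qquad\nu(b-b')\le\nu(b-a').$$
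Let $H$ bound the second derivative of $\nu$ on the convex hull of $D-D$. Estimating a mixed second difference gives
$$
\nu(a-b')+\nu(b-a')\le\nu(a-a')+\nu(b-b')+H\|a-b\|\,\|a'-b'\|.
$$
Also $\|a'-b'\|\le2\operatorname{dist}(a',M_{\alpha_{i+1}})\le4\eta$. Combining these inequalities, we get
$$
\nu(a_{i+1}-a'_{i+1})\le\nu(a_i-a'_i)+4H\eta\,\|a_{i+1}-a_i\|. \tag{3.11}
$$
Since $a_0=a_0'$, relations (3.9)–(3.11) yield
$$\|e_\alpha x-e'_\alpha x\|^p\le4H\Lambda\eta\operatorname{diam}D$$
for every level $\alpha$. Letting $\eta\to0$ proves (IV). In particular, $R_\varepsilon$ converges.

(V) *We have $\Sigma'_\infty=\Sigma_\infty$.*

By symmetry, it suffices to show that each $f'=[n]'$ belongs to $\Sigma_\infty$. We may assume that $\lim_{\mathcal U'}n>0$, since otherwise $f'=I$.

Suppose that every time in the definition of $\Sigma'_\alpha$ is at most $n$ on a set belonging to $\mathcal U'$. Then $f'(D)\subset M'_\alpha$, and (IV) gives
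$$
f'=e'_\alpha f'=f'e'_\alpha=f'e_\alpha. \tag{3.12}
$$

If $0<\lim_{\mathcal U'}n/\tau<\infty$ for some scale $\tau$, then (3.12) holds with $\alpha=\tau^-$. With $f$ as in (3.3), we obtain $f'=fe_{\tau^-}\in\Sigma_\infty$.

Otherwise, $\mathcal I=\{\sigma:\lim_{\mathcal U'}n/\sigma=\infty\}$ is a cut, and $\lim_{\mathcal U'}n/\tau=0$ for every $\tau\notin\mathcal I$. By (3.6), $f'\in\mathcal G_\eta$ for all $\eta$. By compactness, $f'$ agrees on $M_{\mathcal I}$ with some $g\in\Sigma_\infty$. For $\sigma\in\mathcal I$, (3.12) holds with $\alpha=\sigma^+$, so
$$
\sup_D\|f'-ge_{\sigma^+}\|\le2\sup_{y\in M_{\sigma^+}}\operatorname{dist}(y,M_{\mathcal I}).
$$
The right side can be made arbitrarily small. Since $\Sigma_\infty$ is closed, $f'\in\Sigma_\infty$. $\square$

We now return to the system (1.1).

**Theorem 3.4.** *Let $E$ be finite dimensional with a polynomial norm. Let $C$ be a nonempty definable closed convex sunny nonexpansive retract of $E$. Let $A_1,\dots,A_N:C\to E$ be definable and inverse-strongly accretive, and let $\lambda_i>0$. Assume that*
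$$
\Omega_\varepsilon\text{ meets a fixed bounded set for all sufficiently small }\varepsilon>0. \tag{3.13}
$$
*Then, for every $x\in C$, there is a solution $\bar x$ of (1.3) such that the points given by Algorithm 3.1 satisfy*
$$\lim_{\varepsilon\to0^+}x_i^\varepsilon=\bar x,\qquad i=1,\dots,N.$$
*Condition (3.13) is necessary for this conclusion. It holds if $C$ is bounded, or if the solution set of (1.3) is nonempty and bounded.*

*Proof.* (I) *The limit exists.* By Lemma 2.2, there is a bounded definable selection $z_\varepsilon\in\Omega_\varepsilon$ for small $\varepsilon$, and it converges. Let $D$ be a closed ball centered at $0$ that contains all the points $x-z_\varepsilon$. Define
$$T_\varepsilon y=Q_\varepsilon\Pi_C(y+z_\varepsilon)-z_\varepsilon,\qquad y\in D.$$
For small $\varepsilon$, these mappings form a definable family, are nonexpansive, and fix $0$. Hence they map $D$ into itself. Their iterates converge by Remark 3.2, and
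$$x_1^\varepsilon=z_\varepsilon+R_\varepsilon(x-z_\varepsilon).$$
After rescaling the parameter, Theorem 3.3 shows that $x_1^\varepsilon$ converges to some $\bar x\in C$. Since $\|x_i^\varepsilon-x_{i+1}^\varepsilon\|\le\varepsilon\lambda_i\|A_ix_{i+1}^\varepsilon\|$, the other components have the same limit.

(II) *The limit solves (1.3).* Let $z$ and $y$ range over a bounded subset of $C$. All intermediate points in the computation of $Q_\varepsilon z$ are within $O(\varepsilon)$ of $z$. Apply (2.1) to each step, and use that $\Pi_Cy=y$ and that $A_i$ and $j$ are Lipschitz. This gives
$$
\|Q_\varepsilon z-y\|^2\le\|z-y\|^2-2\varepsilon\langle Az,j(z-y)\rangle+O(\varepsilon^2). \tag{3.14}
$$
Consequently, if $v_\varepsilon\in C$ is bounded and $\|Q_\varepsilon v_\varepsilon-v_\varepsilon\|=O(\varepsilon^2)$ along a sequence $\varepsilon\to0^+$, then every cluster point of $v_\varepsilon$ solves (1.3). This applies to $v_\varepsilon=x_1^\varepsilon$.

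(III) *The assertions about (3.13).* Necessity is clear. If $C$ is bounded, (3.13) follows from Brouwer's theorem.

Now let $v$ solve (1.3), and suppose that all solutions lie at distance less than $\rho$ from $v$. Assume that $\Omega_\varepsilon$ misses the closed ball of radius $\rho$ about $v$ for a sequence $\varepsilon\to0^+$. For $0\le t<1$, the fixed point of the contraction $(1-t)v+tQ_\varepsilon$ depends continuously on $t$ and equals $v$ at $t=0$. It must leave the ball, since otherwise a cluster point as $t\to1$ would belong to $\Omega_\varepsilon$. Hence there are $v_\varepsilon\in C$ and $\mu_\varepsilon>0$ with
$$\|v_\varepsilon-v\|=\rho,\qquad Q_\varepsilon v_\varepsilon-v=(1+\mu_\varepsilon)(v_\varepsilon-v).$$
Accretivity and (1.3) give $\langle Av_\varepsilon,j(v_\varepsilon-v)\rangle\ge0$. Thus (3.14) with $y=v$ yields $\mu_\varepsilon=O(\varepsilon^2)$. By (II), a cluster point of $v_\varepsilon$ solves (1.3). It lies at distance $\rho$ from $v$, a contradiction. $\square$

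In the setting of [7], definability therefore replaces the stability condition (1.6).

**Corollary 3.5.** *Let $C$ be a nonempty definable closed convex subset of a Euclidean space, and let $T_1,\dots,T_N:C\to C$ be definable and nonexpansive. Let $Q_\varepsilon$ be given by (1.4), and assume (3.13). Then the limit (1.5) exists for every $x\in C$ and is a fixed point of $\frac1N\sum_iT_i$.*

*Proof.* The mappings $I-T_i$ are $\frac12$-inverse-strongly accretive. Apply Theorem 3.4 with $\lambda_i=1$, and take $y=\frac1N\sum_iT_i\bar x$ in (1.3). $\square$

Finally, we consider the scheme in the second part of De Pierro's conjecture.

**Algorithm 3.6.** Given $u_0\in C$ and $\varepsilon_n\downarrow0$ with $\sum_n\varepsilon_n=\infty$, put $u_{n+1}=Q_{\varepsilon_n}u_n$.

The following example shows that rotation does occur under the hypotheses of Theorem 3.4, and that it can make Algorithm 3.6 diverge.

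**Example 3.7.** Let $E=\mathbb C\times\mathbb R$ with the Euclidean norm, and let $C=\{(w,s):|w|\le1,\ 0\le s\le1\}$. Take $\lambda_1=\lambda_2=1$ and
$$
A_1(w,s)=(0,-1),\qquad A_2(w,s)=(a(s)w,\ s+2),\qquad a(s)=\frac{s^4+\mathrm is^3}{25}.
$$
The derivative of $A_2$ at a point of $C$ is $J(h,k)=(a(s)h+a'(s)wk,\,k)$. Put $r=s^2|h|/5$. Since $|a'(s)|\le s^2/5$ and $|a(s)h|\le r$, we have
$$
\langle J(h,k),(h,k)\rangle\ge r^2-r|k|+k^2\ge\tfrac12(r^2+k^2)\ge\tfrac14\|J(h,k)\|^2 .
$$
Integration along segments and Jensen's inequality show that $A_2$ is $\frac14$-inverse-strongly accretive. So is the constant mapping $A_1$, and Theorem 3.4 applies.

The solution set of (1.3) is the disc $\{s=0\}\cap C$. For $0<\varepsilon\le1/4$, direct computation gives $\Omega_\varepsilon=\{(0,\varepsilon)\}$, so (1.6) fails. It also gives
$$
Q_\varepsilon(w,s)=\bigl((1-\varepsilon a(s))w,\ \varepsilon\bigr),\qquad 0\le s\le2\varepsilon. \tag{3.15}
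$$

Start at $(1,0)$, which solves (1.3). After the first step, each application of $Q_\varepsilon$ rotates $w$ through an angle asymptotic to $\varepsilon^4/25$ and reduces $|w|$ by a proportion asymptotic to $\varepsilon^5/25$. The orbit is a spiral of length asymptotic to $1/\varepsilon$. As $\varepsilon\to0^+$, it fills the whole disc, while the limit (1.5) is the center $(0,0)$.

Now run Algorithm 3.6 from $(1,0)$ with $\varepsilon_n=\frac14(n+1)^{-1/4}$. By (3.15), for $n\ge1$ we have $u_n=(w_n,\varepsilon_{n-1})$, where $w_1=1$ and
$$w_{n+1}=\bigl(1-\varepsilon_na(\varepsilon_{n-1})\bigr)w_n .$$
The logarithm of this factor has real part $O(n^{-5/4})$ and imaginary part asymptotic to $-1/(6400\,n)$. Hence $|w_n|$ tends to a positive limit, while a continuous determination of the argument tends to $-\infty$ with increments tending to zero. The cluster set of $\{u_n\}$ is a whole circle.

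**Remark 3.8.** By [8], definability cannot be dropped from Theorem 3.4, even for compact $C\subset\mathbb R^3$. The polynomial form of the norm is what bounds the degree in Lemma 2.7. The argument does not cover arbitrary definable norms or infinite-dimensional spaces, and it gives no rate of convergence in $\varepsilon$.
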